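# Single-copy stabilizer learning: the optimal non-adaptive rate without entangling gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies are needed to learn an $(n-t)$-dimensional stabilizer group of an $n$-qubit state to accuracy $\epsilon$ by non-adaptive single-copy measurements. The answer is $\Theta\big(2^t(n-t)(n+t/\epsilon)\big)$. For almost all groups with $t\le n/25$, this rate is attained by measuring each qubit in a random Pauli basis. The average-case theorem of Cho and Kim used logarithmic-depth circuits and $O(2^tn^3/\epsilon)$ copies, for $t=O(\log n)$. Our optimal decoder performs an exhaustive search. A second decoder takes time $O(n^2)$ per copy and loses a factor $O(t+\log n)$ in the $\epsilon$-dependent term only. In the worst case, the optimal rate is attained at depth $O(\log n)$, and this depth is necessary for ancilla-free circuits in one dimension.

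## I. Introduction

The Pauli operators that have a definite value on a quantum state form its stabilizer group. Such groups describe error-correcting codes and many symmetries of many-body systems. A Clifford circuit with a few non-Clifford gates produces a state whose group has dimension $n-t$ with $t$ small. Once the group is known, only $t$ qubits remain to be characterized.

Bell sampling finds the group efficiently, but it acts on two copies at once [3, 5]. Single-copy algorithms instead apply a random Clifford circuit before measuring [3, 4]. Cho and Kim [1] showed that depth $O(\log n)$ and $O(2^tn^3/\epsilon)$ copies suffice for almost all groups with $t=O(\log n)$. Cho, Oh and Kim [2] then obtained a worst-case guarantee at the same depth.

Two questions remain. The simulations in [1] suggest that typical groups need no entangling gates at all, but this was not proved. Moreover, the copy complexity is far from the known non-adaptive lower bounds, which are $\Omega(t2^t)$ [1] and, for $t=0$, $\Omega(n^2)$ [6]. We settle both questions. All protocols in the following table are non-adaptive.

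| | Groups covered | Entangling depth | Copies |
|---|---|---|---|
| Cho–Kim [1] | almost all, $t=O(\log n)$ | $O(\log n)$ | $O(2^tn^3/\epsilon)$ |
| Cho–Oh–Kim [2] | all, $t=O(\log n)$ | $O(\log n)$ | $\mathrm{poly}(n,1/\epsilon)$, in $O(2^tn)$ bases |
| Theorem 1 | almost all, $t\le n/25$ | $0$ | $O(2^tn(n+t/\epsilon))$ |
| Theorem 2 | all, $t<n$ | $O(\log n)$ | $O(2^t(n-t)(n+t/\epsilon))$ |
| Theorem 4 | any half, $t<n$ | unrestricted | $\Omega(2^t(n-t)(n+t/\epsilon))$ |

The analysis in [1] needs every Pauli operator to be measured with probability $\Omega(2^{-n})$. With single-qubit measurements this probability can be $3^{-n}$. We replace the pointwise bound by an identity that relates random Pauli bases to random erasures. To obtain the optimal dependence on $\epsilon$, we select a whole subspace at once instead of certifying its generators separately.

## II. Preliminaries

Unsigned Pauli operators are labelled by $x\in V=\mathbb F_2^{2n}$. We write $W_x$ for the Hermitian operator, $|x|$ for its weight, and $[x,y]$ for the symplectic form, which vanishes exactly on commuting pairs. The symplectic complement of a subspace $F$ is $F^\perp$, and $F^*$ is the space of linear functionals on $F$. A subspace is *isotropic* if $F\subseteq F^\perp$ and *Lagrangian* if $F=F^\perp$. For $J\subseteq[n]$, let $V_J$ consist of the labels supported in $J$. Then $V_J^\perp=V_{J^c}$.

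The unknown state $\rho$ may be mixed. Throughout,
$$S=\mathrm{Weyl}(\rho)=\{x:\mathrm{tr}(\rho W_x)^2=1\},\qquad r=\dim S=n-t\ge1,$$
and $t$ is known. The set of $r$-dimensional isotropic subspaces is $\mathcal I_r$. We assume that $0<\epsilon<1/4$ and that $n$ exceeds an absolute constant.

A protocol is *non-adaptive* if the measurements on all copies are chosen, possibly at random, before any outcome is seen. A Clifford measurement reads all $W_x$ with $x$ in a Lagrangian $L$, which we call a *basis*. For an ensemble of bases, put
$$m(x)=\Pr_L[x\in L],\qquad m(A)=\sum_{x\in A}m(x).$$
In the *Pauli ensemble*, each qubit is measured in $X$, $Y$ or $Z$, uniformly and independently. For this ensemble $m(x)=3^{-|x|}$.

## III. Computational difference sampling

We use the sampling primitive of [3] in coordinate-free form. Let $F$ be isotropic, and measure its operators on each of two copies separately. The product of the two outcomes of $W_x$ is $(-1)^{e(x)}$ for some $e\in F^*$, since the signs in the Pauli multiplication rule cancel. We call $e$ a *difference sample* and denote its law by $\mathcal D_F$. Its restriction to a subspace $F'$ has law $\mathcal D_{F'}$.

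Since $\mathbb E(-1)^{e(x)}=\mathrm{tr}(\rho W_x)^2$, we have
$$\ell(x):=\frac{1-\mathrm{tr}(\rho W_x)^2}{2}=\Pr[e(x)=1],\qquad 
\Delta(F):=1-\mathbb E_{x\in F}\,\mathrm{tr}(\rho W_x)^2=\Pr[e\ne0].\tag{1}$$
In particular, $e$ vanishes on $F\cap S$, and $\Delta$ is monotone under inclusion.

## IV. Learning stabilizer group

We study the same task as Cho and Kim.

**Definition 1** ($(\epsilon,\delta,t)$-stabilizer group learning [1, 3]). Given copies of $\rho$, output with probability at least $1-\delta$ an isotropic subspace $\widehat S\supseteq S$ with $\Delta(\widehat S)\le\epsilon$.

**Theorem 1** (Single-qubit measurements learn almost all groups). *Let $t\le n/25$ and $2^{-r-2}\le\delta\le1/3$. For all but a $2^{-\Omega(n)}$ fraction of $S\in\mathcal I_r$, and for every $\rho$ with $\mathrm{Weyl}(\rho)=S$, non-adaptive measurements from the Pauli ensemble solve the learning task with either of the following costs:*

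*(a) $O\big(2^tr(n+t/\epsilon)\big)$ copies;*

*(b) $O\big(2^tr\,[\,n+t(t+\log(n/\delta))/\epsilon\,]\big)$ copies and classical time $O(n^2)$ per copy.*

Part (a) is optimal by Theorem 4. Its decoder searches over $2^{O(nt)}$ subspaces.

For $t=O(\log n)$ and $\delta=1/\mathrm{poly}(n)$, part (b) uses $O(2^tn(n+\log^2n/\epsilon))$ copies. This improves both the copy bound and the time bound of [1] by a factor $\Omega(n)$. It is itself sample-optimal when $\epsilon\ge(\log^2n)/n$.

To describe the algorithm, fix an ensemble and a positive weight function $\omega$ on $V$. For the Pauli ensemble we take $\omega\equiv2^n$. Define
$$Z_L(F,e)=\frac{2}{|F|}\sum_{x\in F\cap L:\ e(x)=1}\omega(x),\qquad z(F,e)=\mathbb E_L\,Z_L(F,e).\tag{2}$$
Only the restriction of $e$ to $F\cap L$ enters $Z_L$. It can therefore be evaluated on a difference sample taken in the basis $L$.

> **Algorithm 1** (Approximating $\mathrm{Weyl}(\rho)$)
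>
> 1. Draw $B$ bases $L_1,\dots,L_B$ and take $R$ difference samples in each.
> 2. Draw $B'$ further bases and take one difference sample in each.
> 3. Let $G_i\subseteq L_i$ be the common kernel of the $R$ samples in $L_i$, and put $G=\sum_iG_i$. Abort if $G$ is not isotropic or $\dim G<r$.
> 4. For each subspace $F\subseteq G$ of dimension $r+j$ with $j\ge0$, compute a median of means $\widehat y(F)$ of the values $Z_L(F,e)$ from line 2.
> 5. Output an $F$ that minimizes $\widehat y(F)+\epsilon/(2j+2)$.

The parameters are given in Appendix C. The *fast variant* runs only lines 1 and 3 and outputs $G$.

The idea of line 5 is that adding $S$ to a subspace does not change $\Delta$. A small reward for dimension should therefore force the output to contain $S$. The reward for each extra dimension decreases with $j$, but larger subspaces are observed exponentially more often, so the data still resolve it.

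The analysis uses four properties of the ensemble.

**Definition 2** (Regular groups). Put $\zeta=n^{-4}$. The subspace $S$ is *$K$-regular* if the following hold for every isotropic $G\supseteq S$ and every subspace $F\subseteq G$ with $\dim F\ge r$.

- **(R1)** $z(S,e)\ge1/10$ for every nonzero $e\in S^*$.
- **(R2)** $\mathbb E_LZ_L(F,e)^2\le K\frac{2^n}{|F|}\big(z(F,e)+\zeta\big)$ for every $e\in F^*$.
- **(R3)** If $F\supseteq S$, then $|z(F,e)-1|\le\zeta$ for every nonzero $e\in F^*$ that vanishes on $S$.
- **(R4)** If $F\not\supseteq S$, there is a random subspace $F'$ with $S\subseteq F'\subseteq G$ and $\dim F'\ge\dim F$, the inequality being strict with probability at least $1/10$. Moreover, every $e\in G^*$ that vanishes on $S$ satisfies $z(F,e)\ge\Pr_{F'}[e|_{F'}\ne0]-\zeta$.

**Lemma 1** (Regularity for the Pauli ensemble). *If $t\le n/25$, all but a $2^{-\Omega(n)}$ fraction of $S\in\mathcal I_r$ are $8$-regular for the Pauli ensemble.*

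In the next two lemmas, $S$ is $K$-regular for a known constant $K\ge1$.

**Lemma 2** (Recovery of an enclosing subspace). *Let $\eta>0$ and $2^{-r-3}\le\delta\le1/3$. With $B=O(2^tr)$ and $R=O\big(n+t(t+\log(n/\delta))/\eta\big)$, line 3 yields an isotropic $G\supseteq S$ with $\Delta(G)\le\eta$, with probability at least $1-\delta$.*

**Lemma 3** (Selection of a subspace). *Let $t\ge1$, and let $G\supseteq S$ be isotropic with $\Delta(G)\le n\epsilon$. With $B'=O(2^trt/\epsilon)$, line 5 outputs some $F\supseteq S$ with $\Delta(F)\le\epsilon$, with probability at least $1-2^{-r-3}$.*

These lemmas are proved in Appendix C. Together they give the theorem.

*Proof of Theorem 1.* Take $S$ as in Lemma 1. For (b), run the fast variant with $\eta=\epsilon$. It uses $2BR$ copies. Gaussian elimination takes time $O(Rn^2)$ per basis, since we may take $R\ge n$.

For $t=0$ this also proves (a). For $t\ge1$, apply Lemma 2 with $\eta=n\epsilon$ and failure probability $2^{-r-3}$, so that $R=O(n+t/\epsilon)$. The data of line 2 are independent of $G$, so Lemma 3 applies. The total cost is $2BR+2B'=O(2^tr(n+t/\epsilon))$, and the failure probability is at most $2^{-r-2}$. ∎

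## V. Worst case

The same decoders apply to the two-layer block-Clifford ensemble of [15]. The variance bound of Cho, Oh and Kim, stated as Fact 1 in Appendix D, implies that every $S$ is regular for this ensemble.

**Theorem 2** (Learning every group). *For every $0\le t<n$, every $2^{-r-2}\le\delta\le1/3$ and every $\rho$ of stabilizer dimension $r$, the bounds (a) and (b) of Theorem 1 hold for uniformly random Clifford measurements. They also hold for the two-layer ensemble of Fact 1, which is ancilla-free and has depth $O(\log n)$ in one dimension.*

Cho and Kim observed that the GHZ state defeats their single-layer ensemble. A randomized version of their example defeats all sufficiently shallow circuits.

**Theorem 3** (Depth needed in the worst case). *Consider a non-adaptive protocol that applies an ancilla-free unitary circuit to each copy and measures in the computational basis. The gates are arbitrary, but every forward and backward light cone contains at most $q$ qubits. Let $t\le n/(2q)$. If the protocol succeeds with probability $2/3$ on every state of stabilizer dimension $n-t$, it uses at least*
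$$\frac16\exp\Big(\frac{n}{8q^23^q}\Big)$$
*copies.*

For $t=O(\log n)$, polynomially many copies thus require $q=\Omega(\log n)$. With two-qubit gates, this means depth $\Omega(\log n)$ in one dimension and $\Omega(\log\log n)$ for any connectivity. In particular, the exceptional groups in Theorem 1 cannot be removed. Both theorems are proved in Appendix D.

## VI. Lower bound

Neither deeper circuits nor general single-copy measurements improve the rate, even on average.

**Theorem 4** (Non-adaptive lower bound). *Let $0\le t<n$, and consider a non-adaptive protocol with arbitrary single-copy POVMs. Suppose that, for at least half of all $S\in\mathcal I_r$, it succeeds with probability $2/3$ on every $\rho$ with $\mathrm{Weyl}(\rho)=S$. Then it uses $\Omega\big(2^tr(n+t/\epsilon)\big)$ copies.*

The two terms have different origins. A random group takes $\Theta(rn)$ bits to specify, and one copy of its maximally mixed code state reveals $O(2^{-t})$ bits. If the state is close to a pure stabilizer state, separating its exact symmetries from its approximate ones takes $\Theta(rt)$ bits, which arrive at rate $O(\epsilon2^{-t})$. Appendix E gives the proof.

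## VII. Discussion and Outlook

The non-adaptive single-copy complexity of stabilizer group learning is $\Theta(2^t(n-t)(n+t/\epsilon))$, both on average and in the worst case. What separates the two cases is circuit depth: typical groups need no entangling gates, while the worst ones need light cones of logarithmic size.

We have not shown that the exact rate can be reached in time $\mathrm{poly}(n,2^t,1/\epsilon)$ when $\epsilon\ll t(t+\log n)/n$. The constant $1/25$ has not been optimized. Finally, the hard states in Theorem 4 are mixed for $t\ge1$, so a promise of purity might lower the rate.

## Appendix A: Related work

*Non-adaptive learning.* The fast variant is the post-processing of [1, 3], with a new analysis and fewer shots per basis. The second-moment test against hyperplanes of $S$ is taken from [1]. Bounding that second moment by a shadow variance, as in Appendix D, is the idea of [2]. For pure stabilizer states, Ref. [6] proves the $\Omega(n^2)$ bound and gives an $O(n^2)$-copy learner with single-qubit gates that first determines the computational-basis support. Ref. [9] treats limited quantum memory.

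*Adaptive learning.* Bittel et al. [7] learn pure states of nullity $t$ to constant accuracy from $O(n2^t)$ copies, using adaptively chosen entangling circuits. Theorem 4 does not apply to that model.

*Product measurements.* Refs. [10, 11] study codes with low-weight generators and sparse graph states. A typical group in Theorem 1 has no nonzero element of low weight.

*Techniques.* Lemma 4 is a symplectic version of the leftover hash lemma [13]. The duality in our erasure argument is the one behind the cleaning lemma [12]. Line 5 follows the statistical method of penalized model selection, with median-of-means estimates as in [8]. Appendix E uses the mutual-information method, as in [6, 14].

## Appendix B: Random isotropic subspaces

The subspace $G$ depends on $\rho$, which is arbitrary once $S$ is fixed. We therefore need estimates that hold for all isotropic $G\supseteq S$ at once.

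**Lemma 4** (Equidistribution over cosets). *Let $U$ be a symplectic space over $\mathbb F_2$ of dimension $2d\ge4$. Let $\Lambda,\Lambda'$ be independent random Lagrangians of $U$ with the same law, and put $\kappa=2^{-d}\,\mathbb E|\Lambda\cap\Lambda'|$. Define $g(0)=0$ and*
$$g(x)=\Pr[x\in\Lambda]-\frac1{2^d+1}\qquad(x\ne0).$$
*For an isotropic $T$, let $D(T)$ be the maximum of $|\sum_{x\in A}g(x)|$ over all unions $A$ of cosets of $T$ that lie in an isotropic subspace containing $T$. If $T$ is uniformly random of dimension $d-s\ge1$, then*
$$\mathbb E\,D(T)^2\le2\cdot4^s\kappa .$$

*Proof.* Each Lagrangian has $2^d-1$ nonzero elements, so $\sum_xg(x)=0$. Subtracting the mean does not increase the Euclidean norm, so $\|g\|_2^2\le\sum_x\Pr[x\in\Lambda]^2=2^d\kappa$.

Every admissible $A$ consists of at most $2^s$ cosets, all inside $T^\perp$. By Cauchy–Schwarz, $D(T)^2\le2^sQ$, where
$$Q=\sum_{C\in T^\perp/T}\Big(\sum_{x\in C}g(x)\Big)^2=\sum_{x,x'}g(x)g(x')\,\mathbf 1\{x\in T^\perp,\ x+x'\in T\}.$$

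For $x=x'\ne0$, the event in the indicator has probability $b=(2^{d+s}-1)/(4^d-1)\le2^{s-d}$. For anticommuting $x,x'$ it is impossible. The symplectic group is transitive on pairs of distinct nonzero commuting vectors, so for such pairs the probability is
$$a=\frac{2^{d-s}-1}{4^d-1}\cdot\frac{2^{d+s}-2}{2^{2d-1}-2}\le2\cdot4^{-d}.$$
Write the indicator of commutation as $(1+(-1)^{[x,x']})/2$ and use $\sum_x g(x)=0$. This gives
$$\mathbb EQ=(b-a)\|g\|_2^2+\frac a2\sum_{x,x'}(-1)^{[x,x']}g(x)g(x').$$
The Hadamard matrix $\big((-1)^{[x,x']}\big)$ has operator norm $2^d$. Hence $\mathbb EQ\le(2^{s-d}+2^{-d})\,2^d\kappa\le2^{s+1}\kappa$. ∎

## Appendix C: Performance guarantees of the learning algorithm

### Part I: Regularity for the Pauli ensemble

We prove Lemma 1. Let $S$ be uniform in $\mathcal I_r$. Each nonzero $x$ then lies in $S^\perp$ with probability at most $2^{t-n}$. We discard a $2^{-\Omega(n)}$ fraction of the subspaces $S$ three times.

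**An erasure identity.** Let $J\subseteq[n]$ contain each qubit independently with probability $2/3$, and draw a uniform element of $V_J$. On each qubit, this element is $I$ with probability $1/2$ and each of $X,Y,Z$ with probability $1/6$. It therefore equals $x$ with probability $2^{-n}m(x)$.

A nonzero functional equals $1$ on half of its domain, and $|F\cap V_J|\,|F+V_J|=|F|\,|V_J|$. Thus (2), with $\omega\equiv2^n$, becomes
$$z(F,e)=\mathbb E_J\left[\frac{4^n}{|F+V_J|}\,\mathbf 1\{e|_{F\cap V_J}\ne0\}\right]\ \ge\ \Pr_J\big[e|_{F\cap V_J}\ne0\big].\tag{3}$$

We generate the erased set $J^c$ in two stages. First put each qubit in a set $H$ independently with probability $2/5$. Then put each element of $H$ in $J^c$ independently with probability $5/6$.

Call $H$ *clean* if $S^\perp\cap V_H=\{0\}$. By Hoeffding's inequality, $|H|\le0.45n$ except with probability $e^{-n/200}$. For any such $H$, a union bound gives
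$$\Pr_S[H\text{ is not clean}]\le4^{0.45n}\,2^{t-n}\le2^{-0.06n}.$$
By Markov's inequality, all but a $2^{-\Omega(n)}$ fraction of $S$ satisfy
$$\Pr_H[H\text{ is clean}]\ge1-\zeta.\tag{4}$$
Fix such an $S$, and write $\Pr'$ for probability conditioned on $H$ being clean.

**Proof of (R1).** Let $f\in S^*$ be nonzero. The vectors $v$ with $[v,\cdot]|_S=f$ form a coset of $S^\perp$ that does not contain $0$. Since $(S\cap V_J)^\perp=S^\perp+V_{J^c}$, the functional $f$ vanishes on $S\cap V_J$ exactly when this coset meets $V_{J^c}$.

If $H$ is clean, the coset has at most one element in $V_H$. That element is nonzero, so its support lies in $J^c$ with probability at most $5/6$. Therefore
$${\Pr}'\big[f|_{S\cap V_J}\ne0\big]\ge1/6\qquad\text{for every nonzero }f\in S^*.\tag{5}$$
With (3) and (4), this gives $z(S,f)\ge(1-\zeta)/6\ge1/10$.

**Proof of (R4).** Draw $J$ under $\Pr'$ and put $F'=(F\cap V_J)+S$. If $e$ vanishes on $S$, it is nonzero on $F'$ exactly when it is nonzero on $F\cap V_J$. The required bound on $z(F,e)$ follows from (3) and (4).

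Let $c$ be the codimension of $V_J$. Since $H$ is clean, $S+V_J=(S^\perp\cap V_{J^c})^\perp=V$. Hence $\dim(S\cap V_J)=r-c$, while $\dim(F\cap V_J)\ge\dim F-c$. It follows that
$$\begin{aligned}\dim F'&=\dim(F\cap V_J)+r-\dim(F\cap S\cap V_J)\\&\ge\dim F+\big[\dim(S\cap V_J)-\dim(F\cap S\cap V_J)\big].\end{aligned}$$
The bracket is nonnegative. As $F\not\supseteq S$, some nonzero $f\in S^*$ vanishes on $F\cap S$. Applying (5) to this $f$ shows that the bracket is positive with probability at least $1/6$.

**Proof of (R3).** Let $S$ be uniform again, and apply Lemma 4 with $U=V$, $\Lambda=L$ and $T=S$. Two independent Pauli bases agree on each qubit with probability $1/3$. Thus $\mathbb E|L\cap L'|=(4/3)^n$ and $\kappa=(2/3)^n$.

For $F$ and $e$ as in (R3), the set $A=\{x\in F:e(x)=1\}$ is a nonempty union of nonzero cosets of $S$. Since $z(F,e)=2^nm(A)/|A|$ and $|A|\ge2^r$,
$$|z(F,e)-1|\le2^{-n}+2^tD(S).$$
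Lemma 4 gives $\mathbb E\,(2^tD(S))^2\le2\cdot16^t(2/3)^n=2^{-\Omega(n)}$. By Markov's inequality, (R3) fails for only a $2^{-\Omega(n)}$ fraction of $S$.

**Proof of (R2).** Fix $x\ne0$. We apply Lemma 4 in $U=x^\perp/\langle x\rangle$, with $\Lambda=L/\langle x\rangle$ and $L$ conditioned to contain $x$. This conditioning fixes the basis on the support of $x$ and leaves the other qubits free. Hence
$$\kappa=2^{-n}\,2^{|x|}(4/3)^{n-|x|}=(2/3)^{n-|x|}.$$

When $x\in S^\perp$, put $T=(S+\langle x\rangle)/\langle x\rangle$ and $D_x=D(T)$. The symplectic maps fixing $x$ induce all symplectic maps of $U$. So $T$ is uniform with $s=t$ given $x\in S$, and uniform with $s=t-1$ given $x\in S^\perp\setminus S$. Consequently,
$$\mathbb E[D_x\mid x\in S^\perp]\le\sqrt2\,2^t(2/3)^{(n-|x|)/2}.$$

Define $\Gamma(S)=\sum_{x\in S^\perp\setminus\{0\}}m(x)D_x$. Then
$$\mathbb E\,\Gamma\le\sqrt2\,4^t\,2^{-n}\sum_{x\in V}3^{-|x|}(2/3)^{(n-|x|)/2}=\sqrt2\,4^t\Big(\frac{1+\sqrt{2/3}}2\Big)^n\le\sqrt2\,4^t\,2^{-0.13n}.$$
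As $3t\le0.12n$, all but a $2^{-\Omega(n)}$ fraction of $S$ satisfy $\Gamma(S)\le\zeta2^{-t}$. Fix such an $S$.

For any isotropic $G\supseteq S$ and nonzero $x\in G$, the set $G/\langle x\rangle$ is admissible in the definition of $D_x$. Therefore
$$\mathbb E\big[\,|G\cap L|\ \big|\ x\in L\big]\le2\Big(1+\frac{|G|/2-1}{2^{n-1}+1}+D_x\Big)\le4+2D_x.$$
The case $e=0$ of (R2) is trivial. Otherwise, let $A=\{x\in F:e(x)=1\}$. Then
$$\mathbb E|A\cap L|^2\le\sum_{x\in A}m(x)(4+2D_x)\le4m(A)+2\zeta2^{-t}.$$
Multiply by $(2^n/|A|)^2$ and use $|A|=|F|/2\ge2^{r-1}$. This gives (R2) with $K=8$ and completes the proof of Lemma 1. ∎

### Part II: Recovery of an enclosing subspace

We prove Lemma 2. For nonzero $f\in S^*$, Cauchy–Schwarz together with (R1) and (R2) gives
$$\Pr_L\big[f|_{S\cap L}\ne0\big]=\Pr_L[Z_L(S,f)>0]\ge\frac{z(S,f)^2}{K2^t\,(z(S,f)+\zeta)}\ge\frac{2^{-t}}{20K}.$$
Take $B=\lceil40K2^t(r+2)\rceil$. If the subspaces $S\cap L_i$ do not span $S$, some nonzero $f$ vanishes on all of them. This has probability at most $2^r\exp(-2r-4)\le\delta/2$. Otherwise $G\supseteq S$, because $G_i\supseteq S\cap L_i$ always holds.

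Next we control the other elements of $G_i$. Anticommuting $W_x,W_{x'}$ satisfy $\mathrm{tr}(\rho W_x)^2+\mathrm{tr}(\rho W_{x'})^2\le1$, since any real combination of them with a unit coefficient vector squares to the identity. Hence
$$M=\mathrm{span}\{x:\ell(x)<1/4\}$$
is isotropic. It contains $S$, so $\dim(M/S)\le t$.

A given $x\in L_i$ lies in $G_i$ with probability $(1-\ell(x))^R$. Thus $G\subseteq M$ except with probability $B2^n(3/4)^R$. This is at most $\delta/4$ once $R$ exceeds a suitable constant times $n$. If $t=0$, then $M=S$ and we are done.

Let $t\ge1$. The space $M\cap L_i$ consists of at most $2^t$ cosets of $S\cap L_i$. Difference samples are constant on these cosets, and therefore so are $\ell$ and membership in $G_i$. The probability that some $G_i\cap M$ contains an $x$ with $\ell(x)>\eta/t$ is thus at most $B2^t\exp(-R\eta/t)$. This is at most $\delta/4$ for $R$ as in the lemma.

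Outside these three events, $S\subseteq G\subseteq M$. So $G$ is isotropic and is spanned by $S$ and at most $t$ vectors $x_a\in\bigcup_iG_i$. By (1) and a union bound, $\Delta(G)\le\sum_a\ell(x_a)\le\eta$. ∎

### Part III: Selection of a subspace

We prove Lemma 3. Call $F\subseteq G$ a *candidate of level $j$* if $\dim F=r+j$, where $0\le j\le t$.

On $G\cap L$, a difference sample in the basis $L$ has the same law as the restriction of some $e\sim\mathcal D_G$ drawn independently of $L$. The values in line 4 are therefore independent copies of $Y(F)=Z_L(F,e)$, with mean
$$y(F)=\mathbb E_{e\sim\mathcal D_G}\,z(F,e).$$

**Uniform estimation.** Put $\tau=\epsilon/n^3$, so that $\zeta\Pr[e\ne0]=\zeta\Delta(G)\le\tau$. Since $Y(F)=0$ when $e=0$, property (R2) gives
$$\mathbb E\,Y(F)^2\le K2^{t-j}\big(y(F)+\epsilon\big).$$
At level $j$, let $\widehat y(F)$ be the median of the means of $h_j$ disjoint batches of size $b_j$, where
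$$u_j=\frac1{200(j+1)(j+2)},\qquad b_j=\Big\lceil\frac{8K2^{t-j}}{u_j^2\,\epsilon}\Big\rceil,\qquad h_j=20rt(j+1)+1.$$
All levels use the same data. Since $(j+1)^52^{-j}$ is bounded, $B'=\max_jb_jh_j=O(2^trt/\epsilon)$ samples suffice.

By Chebyshev's inequality, a batch mean differs from $y(F)$ by more than $u_j(y(F)+\epsilon)$ with probability at most $1/8$. The median does so with probability at most $2^{h_j}8^{-h_j/2}=2^{-h_j/2}$.

The number of candidates of level $j$ is at most the Gaussian binomial coefficient
$$\binom{n}{r+j}_2\le4\cdot2^{(r+j)(t-j)}\le4\cdot2^{rt(j+1)}.$$
Hence, except with probability $4\sum_{j\ge0}2^{-9rt(j+1)}\le2^{-r-3}$, every candidate $F$ of every level $j$ satisfies
$$|\widehat y(F)-y(F)|\le u_j\big(y(F)+\epsilon\big).\tag{6}$$
Assume (6) from now on.

**The minimizer.** Put $p_j=\epsilon/(2j+2)$, and let $\Phi(F)=\widehat y(F)+p_j$ for candidates of level $j$. Let $F$ minimize $\Phi$, let $j$ be its level, and abbreviate $y=y(F)$ and $u=u_j$.

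Since $Y(S)=0$, we have $\Phi(F)\le\Phi(S)=\epsilon/2$. By (6), $(1-u)y\le\epsilon/2+u\epsilon$, so $y\le2\epsilon/3$. Averaging (R3) over $e$ gives
$$|y(F')-\Delta(F')|\le\tau\qquad\text{whenever }S\subseteq F'\subseteq G.\tag{7}$$

Suppose that $F\not\supseteq S$, and take the random $F'$ of (R4). Average (R4) over $e$, noting that $e=0$ contributes no error. This gives $\mathbb E\,\Delta(F')\le y+\tau$, and so $\mathbb E\,y(F')\le y+2\tau$ by (7).

The level of $F'$ is at least $j$, so (6) holds for $F'$ with precision $u$. With probability at least $1/10$ the level exceeds $j$, and $p_j-p_{j+1}=100u\epsilon$. Therefore
$$\mathbb E\,\Phi(F')\le(1+u)(y+2\tau)+u\epsilon+p_j-10u\epsilon\le y+p_j-8u\epsilon+4\tau.$$
On the other hand, (6) gives $\Phi(F)\ge y+p_j-2u\epsilon$. As $u\ge1/(200n(n+1))$, we have $4\tau<6u\epsilon$ for large $n$. Then $\mathbb E\,\Phi(F')<\Phi(F)$, which contradicts minimality.

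Thus $F\supseteq S$, and (7) gives $\Delta(F)\le y+\tau\le\epsilon$. ∎

## Appendix D: Worst-case guarantees

### Part I: Proof of Theorem 2

We use the following variance bound for classical shadows.

**Fact 1** ([8] for (i); Theorem 1 of [2] for (ii)). *Consider either of these ensembles:*

*(i) uniformly random $n$-qubit Clifford measurements;*

*(ii) two staggered layers of independent uniform $k$-qubit Clifford gates on a ring tiled by the blocks, with $k=\Theta(\log n)$ and $k2^{k/2}=\Omega(n)$.*

*There is a constant $K_0$ with the following property. Let $O=\sum_{x\ne0}o_xW_x$ be Hermitian. Measure any state in a random basis $L$, with outcome $b(x)=\pm1$ for $W_x$. Then the unbiased estimator $\sum_{x\in L\setminus\{0\}}o_x\,b(x)/m(x)$ has variance at most $K_0\,\mathrm{tr}(O^2)$.*

Take $\omega=1/m$. Then $z(F,e)=1$ whenever $e|_F\ne0$. Properties (R1) and (R3) follow, and (R4) holds with $F'=F+S$.

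For (R2), let $A=\{x\in F:e(x)=1\}$ be nonempty. Take a common eigenstate of the $W_x$ with $x\in F$, and let $s_x$ be its eigenvalues. Put $O=|A|^{-1}\sum_{x\in A}s_xW_x$. On this state, the estimator of Fact 1 equals $Z_L(F,e)$. Since $\mathrm{tr}(O^2)=2^{n+1}/|F|$,
$$\mathbb E\,Z_L(F,e)^2\le1+K_0\frac{2^{n+1}}{|F|}\le(1+2K_0)\frac{2^n}{|F|}.$$
So every $S$ is $(1+2K_0)$-regular. Lemmas 2 and 3 do not use the bound $t\le n/25$, and the proof of Theorem 1 applies unchanged. ∎

### Part II: Proof of Theorem 3

Let the first $t$ qubits be maximally mixed. On the remaining $r$ qubits, choose a product $C$ of independent uniform single-qubit Clifford gates and independent uniform strings $a,b\in\{0,1\}^r$. Put $|\alpha\rangle=C|a\rangle$ and $|\beta\rangle=C|b\rangle$.

If $a\ne b$, then $(|\alpha\rangle+|\beta\rangle)/\sqrt2$ and $(|\alpha\rangle+i|\beta\rangle)/\sqrt2$ are stabilizer states. They are neither equal nor orthogonal, so their unsigned groups differ. For each of the two resulting $n$-qubit states, all Pauli expectations outside its group vanish. Its group is therefore the only valid output, and the protocol must distinguish the two states.

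Fix one measurement circuit $U$. Let $P_\alpha$ and $P_\beta$ be its outcome laws when the last $r$ qubits are in $|\alpha\rangle$ and $|\beta\rangle$, and put
$$\mathcal B=\sum_o\sqrt{P_\alpha(o)P_\beta(o)}.$$
The two pure states differ by $\frac{1+i}2|\alpha\rangle\langle\beta|+\mathrm{h.c.}$ Applying Cauchy–Schwarz to each POVM element shows that their outcome laws have total variation distance at most $\mathcal B$.

Success probability $2/3$ requires distance at least $1/3$ between the full records. Total variation is subadditive over copies, and $\Pr[a\ne b]\ge1/2$. A protocol with $N$ copies therefore satisfies
$$N\,\sup_U\mathbb E_{C,a,b}\,\mathcal B\ge1/6.\tag{8}$$

At least $n-tq\ge n/2$ outputs have backward light cones that avoid the mixed qubits. Each backward cone meets at most $q^2$ backward cones, including itself. We can thus choose at least $n/(2q^2)$ of these outputs with disjoint cones.

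For a chosen output $i$, write $O_i=U^\dagger Z_iU=\sum_{x\ne0}o_xW_x$. Here $\sum o_x^2=1$, and only weights at most $q$ occur. Put $d_i=\langle\alpha|O_i|\alpha\rangle-\langle\beta|O_i|\beta\rangle$. Averaging first over $a,b$ and then over $C$ gives
$$\mathbb E\,d_i^2=2\sum_xo_x^2\,3^{-|x|}\ge2\cdot3^{-q}.$$
The two laws of bit $i$ have total variation distance $|d_i|/2$. Their overlap $\mathcal B_i$, defined like $\mathcal B$, is at most $\sqrt{1-d_i^2/4}\le1-d_i^2/8$.

Discarding the other bits can only increase $\mathcal B$, and the chosen bits are independent on product inputs. Hence $\mathcal B\le\prod_i\mathcal B_i$. The factors depend on disjoint parts of $(C,a,b)$, so
$$\mathbb E\,\mathcal B\le\big(1-3^{-q}/4\big)^{n/(2q^2)}\le\exp\Big(-\frac n{8q^23^q}\Big).$$
Together with (8), this proves the theorem. ∎

## Appendix E: Lower bound on the number of copies

We prove Theorem 4. Let $\psi$ be the density matrix of a uniformly random pure stabilizer state, and let $S$ be a uniformly random $r$-dimensional subspace of $\mathrm{Weyl}(\psi)$. By Clifford invariance, $S$ is uniform in $\mathcal I_r$. With $s_x=\mathrm{tr}(\psi W_x)$, define
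$$\sigma=2^{-n}\sum_{x\in S}s_xW_x,\qquad\rho_\eta=(1-\eta)\psi+\eta\sigma,\qquad\eta\in\{1,2\epsilon\}.$$
Here $\sigma$ is the maximally mixed state on the code space of $S$ that contains $\psi$.

**The protocol must identify $S$.** For $x\notin S$ we have $\mathrm{tr}(\rho_\eta W_x)^2\le(1-\eta)^2$, so $\mathrm{Weyl}(\rho_\eta)=S$. If $\widehat S\supsetneq S$, at least half of $\widehat S$ lies outside $S$, and $\Delta(\widehat S)\ge\eta-\eta^2/2>\epsilon$. The only valid output is therefore $S$.

For either value of $\eta$, the protocol outputs $S$ with average probability at least $1/3$. Fix its internal randomness so that this still holds. Its $N$ POVMs are then fixed.

**Information in one copy.** For one POVM, let $P_\sigma$, $P_\psi$ and $P_0$ be the outcome laws on $\sigma$, $\psi$ and $I/2^n$. If $\mu$ is the POVM element of an outcome $o$, normalized to unit trace, then
$$\frac{P_\sigma(o)}{P_0(o)}-1=\sum_{x\in S\setminus\{0\}}s_x\,\mathrm{tr}(\mu W_x).$$
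Given $S$, the law of $\psi$ is invariant under Pauli conjugation. Hence $\mathbb E[s_xs_{x'}\mid S]=0$ for distinct $x,x'\in S$. Also $\Pr[x\in S]\le2^{-n-t}$ for $x\ne0$, and $\sum_x\mathrm{tr}(\mu W_x)^2=2^n\mathrm{tr}(\mu^2)\le2^n$.

The mean square of the displayed quantity is thus at most $2^{-t}$. Relative entropy in nats is at most the $\chi^2$ divergence, so
$$\mathbb E\,\mathrm{KL}(P_\sigma\|P_0)\le2^{-t}.\tag{9}$$

Let $\mathbf o$ be the record of all outcomes. Given the state, it has a product law. Mutual information is at most the mean relative entropy to any fixed reference law, and we take product references.

**The first term.** For $\eta=1$, equation (9) gives $I(S;\mathbf o)\le I(\sigma;\mathbf o)\le N2^{-t}$. Counting ordered bases gives
$$|\mathcal I_r|=\prod_{i=0}^{r-1}\frac{2^{2n-2i}-1}{2^{r-i}-1}\ge2^{rn/2}.$$
Fano's inequality yields $N2^{-t}\ge(rn/6-1)\ln2$. Hence $N=\Omega(2^trn)$.

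**The second term.** Let $t\ge1$ and $\eta=2\epsilon$, and condition on $\psi$. For each copy, use the reference law $(1-\eta)P_\psi+\eta P_0$. By joint convexity of relative entropy,
$$\mathrm{KL}\big((1-\eta)P_\psi+\eta P_\sigma\,\big\|\,(1-\eta)P_\psi+\eta P_0\big)\le\eta\,\mathrm{KL}(P_\sigma\|P_0).$$
With (9), this gives $I(S;\mathbf o\mid\psi)\le2\epsilon N2^{-t}$.

Given $\psi$, the subspace $S$ is uniform among $\binom nr_2\ge2^{rt}$ possibilities. Fano's inequality yields $2\epsilon N2^{-t}\ge(rt/3-1)\ln2$. Since $rt\ge n-1$, we obtain $N=\Omega(2^trt/\epsilon)$.

The two bounds together give $N=\Omega\big(2^tr(n+t/\epsilon)\big)$. ∎
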